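# Routes or Nodes as Bidders: Payment Bounds for Optimal Auctions over Disjoint Routes in Mobile Ad hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobility aware routing auction of Khaledi, Khaledi and Rabiee, each route submits a single bid, on the grounds that this requires fewer premiums than dealing with every node. We ask whether the optimal auction among routes is really cheaper than the optimal auction among nodes, and how much more it can cost. We consider node-disjoint routes, independent nonnegative node costs with finite supports, and durations that are independent of the costs. For costs on consecutive integers with monotone hazard rates, route bidding is never more expensive. Without this condition it can cost 25% more, even when node bidding is almost budget balanced. Our main results bound the loss for all cost distributions in the model and all route lengths. Route bidding at most doubles the optimal expected payment. It also adds at most the largest cost range of a *single* node per purchased route. Both bounds are tight up to constant factors. For routes of two nodes with two possible costs each, the worst ratio is exactly 4/3 if several routes may be purchased.

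## 1 Introduction

In a Mobile Ad hoc Network (MANET), packets reach distant destinations through relay nodes. A selfish relay forwards packets only if it is paid, and only the relay knows what forwarding costs. Truthful routing protocols therefore pay premiums. When every relay collects its own premium, as in Ad hoc-VCG [2], the total can grow with the length of the route.

Khaledi, Khaledi and Rabiee [1] address this problem by letting whole routes bid. Each route reports its total cost and its predicted duration. The destination runs a Bayesian optimal auction, and the relays of the winner share the payment. The choice of routes as bidders is supported in [1] by an example for the VCG mechanism.

However, an optimal auction can also be held among the nodes [4], and it has an advantage of its own: it learns *which* relays are cheap. Suppose that every route has two relays, one with cost 0 or 1 and the other with cost 0 or 2, and that the zero costs are equally rare. Let the destination need many routes, about as many as there are routes with a free relay. A free relay that claims a positive cost makes its own route lose. Node bidding therefore pays almost exactly the true costs, which average 3/2. In contrast, a route of cost 1 can claim cost 2 and still win, so route bidding pays about 2.

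This leads to the question studied here: how much can be lost by making routes the bidders? A route bid hides the costs of all its relays, so one might expect the loss to accumulate along the route. We show that it does not.

Our contributions concern node-disjoint routes with independent, nonnegative, finitely supported costs that are independent of the durations. First, we confirm the choice made in [1] when the node costs lie on consecutive integers and have monotone hazard rates. Second, without this condition, we prove that route bidding adds at most one node's cost range per purchased route. Third, we prove that it at most doubles the expected payment. Finally, we construct networks in which both bounds are attained up to constant factors. We do not determine the best constants in general.

Section 2 reviews earlier work, and Section 3 describes the model. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

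## 2 Related work

Earlier results fall into three categories.

The first category takes the bidders as given. Archer and Tardos [3] and Elkind, Sahai and Steiglitz [4] showed that truthful path auctions can overpay heavily. The latter also derived the optimal Bayesian auction for individual bidders from Myerson's theory [5]. That auction is our benchmark, and the auction of [1] is its counterpart for routes.

The second category is the closest to our work. It asks whether a buyer of complementary inputs prefers separate suppliers or a merged one. Baron and Besanko [7] and Gilbert and Riordan [8] showed that merging two suppliers is beneficial under distributional assumptions. Da Rocha and de Frutos [9] showed that it can be harmful when the cost supports differ. Other production technologies are treated in [10], [11]. Thus, the possibility of either sign is known, and our Theorem 1 is a version of the favorable result for integer costs and any number of nonidentical nodes. To our knowledge, no earlier bound on the *size* of the loss holds uniformly over the distributions and the number of suppliers. Table 1 summarizes the comparison.

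**Table 1.** Results on merging complementary suppliers.

| Approach | Merged suppliers | Independent costs | Effect of merging |
|---|---|---|---|
| [7], [8] | two | restricted distributions | beneficial |
| [9] | two | different supports | can be harmful |
| Theorem 1 | any number | consecutive integers, monotone hazard rates | never harmful |
| Theorem 2 | any number | any finite supports | adds at most one node's range per route |
| Theorem 3 | any number | any finite nonnegative supports | at most doubles the payment |

The third category studies groups with other benchmarks or incentives. Kleinberg and Yuan [12] compare the revenue of a public project with its welfare. Mossel and Tamuz [13] group buyers of private goods. Bahrani, Garimidi and Roughgarden [14] bound the welfare of prior-free auctions among groups. Saig, Talgam-Cohen and Tolkowsky [15] quantify the gain from bundling tasks under hidden actions.

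## 3 System Model

There are $n$ routes with disjoint sets of relay nodes. Node $j$ has a forwarding cost $c_j\ge0$ and a link duration. The costs are independent and have known distributions with finite supports, which may differ between nodes. The vector of durations is independent of the costs. Route $i$ has cost $S_i$, the sum of its node costs, and duration $d_i$, the minimum of its link durations. The *range* of a node is the difference between its largest and smallest possible costs. We write $\Delta$ for the largest range.

The destination must buy a set of routes from a given nonempty family $\mathcal W$, whose members have at most $k$ routes. In [1], exactly one route is bought. In multipath routing, $\mathcal W$ consists of all sets of $k$ routes. One can also take the "routes" to be disjoint segments of a network and $\mathcal W$ to be its paths.

The *expense* of the destination is its total payment plus a penalty $\ell(d_i)\ge0$ for each purchased route, where $\ell$ is nonincreasing. The penalty represents the cost of a new route discovery. With $\ell=0$, the expense is the payment, which is the objective of [1]. As in [1], durations can only be under-reported.

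We compare two ways of holding the auction.

- In *node bidding*, every node is an agent and reports its own cost and link duration.
- In *route bidding*, every route acts as one agent and reports $(S_i,d_i)$. Following [1], its nodes know each other's costs and can share the payment.

An agent's utility is its payment minus the cost it incurs. Let $\mathrm{OPT}_N$ and $\mathrm{OPT}_R$ be the least expected expenses in the two cases, over all Bayesian incentive compatible and interim individually rational mechanisms.

For a cost $X$ with distribution function $F$, take the lower convex envelope of $(0,0)$ and the points $(F(x),xF(x))$, with $x$ in the support. The *virtual cost* $\varphi_X(x)$ is the slope of this envelope between $F(x^-)$ and $F(x)$. We also define

$$\pi_X(v)=\max_p\,(v-p)F(p),$$

the best profit from offering a price for a service of value $v$. We use three standard properties of the envelope.

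- **(V1)** The function $\varphi_X$ is nondecreasing, and $\varphi_X(x)\ge x$.
- **(V2)** If $z$ is the largest cost with $\varphi_X(z)\le w$, then $E[\varphi_X(X)\mid\varphi_X(X)\le w]=z$. Conditioning on this event does not change the virtual costs.
- **(V3)** For every $v$, we have $E(v-\varphi_X(X))^+=\pi_X(v)$.

Indeed, a segment of the envelope that ends at the point for $x$ has slope at least $x$, which gives (V1). In (V2), the point for $z$ is a vertex, and conditioning rescales the envelope up to that vertex. Both sides of (V3) equal the largest gap between the line of slope $v$ through the origin and the envelope.

We also use Myerson's theorem [5] in its form for finite supports [6]. Every admissible mechanism pays an agent with cost $X$ at least $E[\varphi_X(X)\mathbf 1\{\text{the agent wins}\}]$ in expectation. Equality holds for the following auction, which is truthful in costs. It minimizes the sum of virtual costs and penalties, breaks ties in a fixed order, and pays each winner the largest cost in its support with which it would still win.

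Under-reporting a duration can only lower this threshold, so the auction is truthful in both dimensions. Therefore,

$$\mathrm{OPT}_N=E\min_{W\in\mathcal W}\sum_{i\in W}\bigl(\Phi_i+\ell(d_i)\bigr),\qquad
\mathrm{OPT}_R=E\min_{W\in\mathcal W}\sum_{i\in W}\bigl(\Psi_i+\ell(d_i)\bigr),\tag{1}$$

where

$$\Phi_i=\sum_{j\in\text{route }i}\varphi_{c_j}(c_j),\qquad \Psi_i=\varphi_{S_i}(S_i).$$

## 4 The proposed comparison

By (1), we must compare a sum of virtual costs with the virtual cost of a sum. Subsection 4.1 reduces this to a pricing problem for one route. The other subsections solve that problem in three ways.

When discussing one route, we omit its index and number its nodes $1,\dots,h$. We write $\varphi_j$ for the virtual cost function of node $j$ and also for its random value. Put

$$\Pi(v)=E(v-\Phi)^+.$$

### 4.1 Reduction to a Single Route

**Lemma 1.** *Let $K\ge1$ and $\kappa\ge0$. If every route satisfies $K\,\Pi(v)\le\pi_S(Kv+\kappa)$ for all $v$, then $\mathrm{OPT}_R\le K\,\mathrm{OPT}_N+k\kappa$.*

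*Proof.* Let $\Psi'_i=(\Psi_i-\kappa)/K$. By (V3), the hypothesis says that

$$E(v-\Psi'_i)^+\ge E(v-\Phi_i)^+\quad\text{for all }v.$$

Taking $v$ large also gives $E\Psi'_i\le E\Phi_i$.

Fix the durations and the virtual costs of all other routes. As a function of the virtual cost $y$ of route $i$, the minimum in (1) is a constant, or $B+y$, or

$$\min\{A,B+y\}=A-(A-B-y)^+.$$

By independence, replacing $\Phi_i$ with $\Psi'_i$ cannot increase its expectation. Doing so for one route after another yields

$$E\min_W\sum_{i\in W}\bigl(\Psi'_i+\ell(d_i)\bigr)\le\mathrm{OPT}_N.$$

The claim follows because $\Psi_i+\ell(d_i)\le K(\Psi'_i+\ell(d_i))+\kappa$. ∎

### 4.2 Monotone Hazard Rates

A cost with probability mass function $f$ has a *monotone hazard rate* if its support consists of consecutive integers and $f(x)/F(x)$ is nonincreasing there. This is the condition on costs in [1], applied here to individual nodes. Equivalently, $r(x)=F(x-1)/f(x)$ is nondecreasing. In this case $\varphi(x)=x+r(x)$.

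**Lemma 2.** *If a route has two nodes, both with monotone hazard rates, then $\Pi(v)\le\pi_S(v)$ for all $v$.*

*Proof.* Let $D$ be the set of cost profiles with $\Phi\le v$, which we may assume is nonempty. Choose $(t_1,t_2)\in D$ with the largest sum $p=t_1+t_2$. Then

$$v-p\ge r_1(t_1)+r_2(t_2).\tag{2}$$

We show that $E(v-\Phi)^+\le(v-p)\Pr(S\le p)$ by comparing the two sides on parts of the sample space.

The event $\{c_1\le t_1,\ c_2\le t_2\}$ is contained in $D$. By (V2), the conditional mean of $\Phi$ on it is $p$. Hence it contributes equally to both sides.

Next, condition on $c_1=x>t_1$. If no profile of $D$ has this first coordinate, the left side is zero. Otherwise, let $\theta$ be the largest cost with $(x,\theta)\in D$. Then $x+\theta\le p$, so $\theta<t_2$. By (V2), we need

$$(v-\varphi_1(x)-\theta)F_2(\theta)\le(v-p)F_2(p-x).\tag{3}$$

If $x+\theta=p$, this follows from (V1). If $x+\theta<p$, put $r=r_2(\theta+1)$. Monotonicity and (2) give $r\le v-p$. Since $(x,\theta+1)\notin D$, the left side of (3) is at most

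$$(1+r)F_2(\theta)=rF_2(\theta+1)\le(v-p)F_2(p-x).$$

The same argument applies to each value $c_2>t_2$. Profiles with both $c_1>t_1$ and $c_2>t_2$ contribute zero to each side, so adding the parts completes the proof. ∎

**Theorem 1.** *If all node costs have monotone hazard rates, then $\mathrm{OPT}_R\le\mathrm{OPT}_N$.*

*Proof.* We prove $\Pi\le\pi_S$ by induction on $h$. The case $h=1$ is (V3). By Appendix A, the sum $X=c_1+\dots+c_{h-1}$ has a monotone hazard rate. Condition on $c_h$, and use the induction hypothesis, (V3) and Lemma 2 in turn:

$$\Pi(v)\le E\,\pi_X(v-\varphi_h)=E(v-\varphi_X(X)-\varphi_h)^+\le\pi_S(v).$$

Lemma 1 with $K=1$ and $\kappa=0$ gives the result. ∎

### 4.3 The Additive Bound

For general distributions, merging one node at a time could cause a loss at every step. We avoid this with a stopping argument in which only one node causes a loss. The idea is related to overshoot estimates for random walks [17].

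**Lemma 3.** *Suppose that all nodes of a route have range at most $\Delta$. Let $D=\{\Phi\le v\}$ be nonempty, and let $p$ be the largest route cost in $D$. Then*

$$E[\Phi\mid D]\ge p-\Delta.\tag{4}$$

*Consequently, $\Pi(v)\le\pi_S(v+\Delta)$ for all $v$.*

*Proof.* Let $t\in D$ be a profile with cost $p$. Choose numbers $w_j\ge\varphi_j(t_j)$ with $\sum_jw_j=v$. Let $z_j$ be the largest cost with $\varphi_j(z_j)\le w_j$. Then $t_j\le z_j\le w_j$, and in particular $\sum_jz_j\ge p$.

First reveal the set $H=\{j:\varphi_j>w_j\}$ and the costs of its nodes. Given this information, the other nodes are independent. By (V2), each of their virtual costs has conditional mean $z_j$. If $H$ is empty, then $D$ occurs and the conditional mean of $\Phi$ is $\sum_jz_j\ge p$.

If $H$ is nonempty, reveal the other nodes in increasing order of index, and follow the quantity

$$B=\sum_{j\text{ revealed}}\varphi_j+\sum_{j\text{ unrevealed}}w_j.$$

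It starts above $v$, never increases, and ends at $\Phi$. Thus $D$ occurs exactly when some step takes $B$ from above $v$ to at most $v$.

Condition on the history up to and including such a step, and let $m$ be the node revealed in it. The nodes form three groups.

- Let $J$ be the set of nodes revealed before $m$, including $H$. Before the step we had $B>v=\sum_jw_j$. Therefore $\sum_{j\in J}\varphi_j>\sum_{j\in J}w_j\ge\sum_{j\in J}z_j$.
- Node $m$ satisfies $\varphi_m\ge c_m\ge z_m-\Delta$.
- For each unrevealed node $j$, the conditional mean of $\varphi_j$ is still $z_j$.

Hence the conditional mean of $\Phi$ is at least $\sum_jz_j-\Delta\ge p-\Delta$. These histories, together with the event $H=\emptyset$, partition $D$. Averaging over them proves (4).

Finally, $D\subseteq\{S\le p\}$ and $p\le v$. Therefore,

$$\Pi(v)=(v-E[\Phi\mid D])\Pr(D)\le(v+\Delta-p)\Pr(S\le p)\le\pi_S(v+\Delta).$$

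If $D$ is empty, then $\Pi(v)=0$ and this bound is immediate. ∎

**Theorem 2.** *For all cost distributions in the model, $\mathrm{OPT}_R\le\mathrm{OPT}_N+k\Delta$. In particular, if one route is bought, then $\mathrm{OPT}_R\le\mathrm{OPT}_N+\Delta$.*

*Proof.* By Lemma 3, we can apply Lemma 1 with $K=1$ and $\kappa=\Delta$. ∎

For instance, let one route be bought and let all costs lie in $[1,5]$, the interval used in [1]. If every route has at least $h$ relays, then $\mathrm{OPT}_N\ge h$. Hence $\mathrm{OPT}_R\le(1+4/h)\,\mathrm{OPT}_N$, whatever the distributions are.

The possible *gain* from route bidding does grow with the length. Let $\ell=0$, and buy one of two routes, each having $h$ nodes with costs uniform on $\{0,1\}$. Here $\Phi_i=2S_i$, so $\mathrm{OPT}_N=h-O(\sqrt h)$. A second-price auction between the routes pays $h/2+O(\sqrt h)$. Thus route bidding can save an amount of order $h\Delta$, while it can lose at most $\Delta$.

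### 4.4 The Multiplicative Bound

Theorem 2 is weak when the range of a node is much larger than the typical winning cost. The next lemma does not depend on the ranges.

**Lemma 4.** *Every route satisfies $2\,\Pi(v)\le\pi_S(2v)$ for all $v$.*

*Proof.* We may assume that $\Pi(v)>0$, and rescale the costs so that $v=1$.

Condition on the event that $\varphi_j\le1$ for all $j$, and let $P>0$ be its probability. The nodes remain independent, and their virtual costs are unchanged by (V2). The value $\Pi(1)$ is divided by $P$, and the new value of $\pi_S(2)$ is at most the old one divided by $P$. It therefore suffices to treat the conditioned route.

Let $z_j$ now be the largest cost of node $j$. Then

$$0\le c_j\le z_j,\qquad c_j\le\varphi_j\le1,\qquad E\varphi_j=z_j.$$

Put $a=\sum_jz_j$, $z=\max_jz_j$ and $R=\pi_S(2)$. Since $(1-\Phi)^+\le\prod_j(1-\varphi_j)$, we have

$$\Pi(1)\le\prod_j(1-z_j)\le e^{-a}.\tag{5}$$

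In particular, $z<1$. We prove $R\ge2\Pi(1)$ in three cases.

*Case 1: $a\le6/5$.* The price $a$ is always accepted, so $R\ge2-a$. The inequality $2-a\ge2e^{-a}$ holds at $a=0$ and at $a=6/5$, and hence between them by convexity. Now use (5).

*Case 2: $a>6/5$ and $z\le2/5$.* All ranges are at most $2/5$, so Lemma 3 gives $R\ge\Pi(8/5)$.

We use a size-bias inequality of the kind studied in [18]. For a nonincreasing function $u\ge0$, independence gives

$$E[\varphi_ju(\Phi)]\ge E[\varphi_ju(\Phi-\varphi_j+1)]=z_j\,Eu(\Phi-\varphi_j+1)\ge z_j\,Eu(\Phi+1).$$

Summing over $j$, we obtain

$$E\bigl[\Phi u(\Phi)-\tfrac65u(\Phi+1)\bigr]\ge0.\tag{6}$$

Take $u(y)=\frac59\min\{\frac35,(\frac85-y)^+\}$. We claim that, for all $y\ge0$,

$$yu(y)-\tfrac65u(y+1)\le(\tfrac85-y)^+-2(1-y)^+.\tag{7}$$

For $y\le1$, the left side is $\frac y3-\frac23(\frac35-y)^+$, which is at most the right side, $y-\frac25$. For $y\ge1$, the left side is $\frac{5y}9(\frac85-y)^+\le(\frac85-y)^+$. Together, (6) and (7) give $\Pi(8/5)\ge2\Pi(1)$.

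*Case 3: $z>2/5$.* Suppose that $z_1=z$. Put $b=\max\{1,2z\}<2$ and define

$$g(s)=\frac{1-z}{b-z}\int_z^b\mathbf 1\{s\le p\}\,dp.$$

This function equals $1-z$ up to $z$ and then decreases linearly to zero at $b$. We claim that, for every $\tau\ge0$,

$$E(1-\tau-\varphi_1)^+\le E\,g(\tau+c_1).\tag{8}$$

Assume that the left side is positive. By (V3), it equals $q(1-\tau-y)$ for some $y\in[0,z]$, where $q=\Pr(c_1\le y)$. The right side is at least

$$q\,g(\tau+y)+(1-q)\,g(\tau+z).\tag{9}$$

If $\tau+y\ge z$, then $g(\tau+y)\ge1-\tau-y$ because $b\ge1$, and (8) follows.

Suppose instead that $\tau+y<z$. From $q(1-y)\le\pi_{c_1}(1)=1-z$ we get $(1-q)(1-z)\ge q(z-y)$. Also, $g(\tau+z)\ge(1-z)(1-\tau/z)\ge0$, because $b-z\ge z>\tau$. Hence (9) is at least

$$q(1-z)+q(z-y)(1-\tau/z)\ge q(1-\tau-y).$$

This proves (8).

Apply (8) conditionally on $\tau=\Phi-\varphi_1$, which is independent of $c_1$. Since $S\le\tau+c_1$ and $g$ is nonincreasing, we get $\Pi(1)\le Eg(S)$. Moreover, $\Pr(S\le p)\le R/(2-p)$ for $p<2$. Therefore,

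$$\Pi(1)\le R\,\frac{1-z}{b-z}\,\ln\frac{2-z}{2-b}.$$

If $z\le1/2$, the coefficient of $R$ is $\ln(2-z)<\ln(8/5)<1/2$. If $z>1/2$, it is

$$\frac{1-z}{z}\ln\Bigl(1+\frac z{2(1-z)}\Bigr)\le\frac12.\qquad∎$$

**Theorem 3.** *For all cost distributions in the model and every family $\mathcal W$, $\mathrm{OPT}_R\le2\,\mathrm{OPT}_N$.*

*Proof.* By Lemma 4, we can apply Lemma 1 with $K=2$ and $\kappa=0$. ∎

## 5 Worst Case Results

In this section $\ell=0$. Let $\mathrm{MIN}=E\min_W\sum_{i\in W}S_i$ be the expected cost of the cheapest admissible choice. If $\mathrm{OPT}_N$ is close to $\mathrm{MIN}$, then node bidding is almost efficient and almost budget balanced.

The constructions below make the cheapest routes follow an equal-revenue distribution, while individual nodes earn almost no premium. The constants $1/e$ and $0.28$ are familiar from regret bounds for such distributions [19], [20]. What is needed here is their realization by sums of independent node costs.

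**Theorem 4.** *Let $\eta>0$. For each row of Table 2, there is a network of identically distributed routes, with two possible costs per node, that satisfies the stated bound and has $\mathrm{OPT}_N\le(1+\eta)\mathrm{MIN}$.*

**Table 2.** Lower bounds on the payment under route bidding. Here $k$ is sufficiently large.

| | Routes bought | Lower bound on $\mathrm{OPT}_R$ |
|---|---|---|
| (a) | one | $\mathrm{OPT}_N+0.28\,\Delta$ |
| (b) | one | $1.25\,\mathrm{OPT}_N$ |
| (c) | any $k$ | $\mathrm{OPT}_N+(1/e-\eta)k\Delta$ |
| (d) | any $k$ | $1.36\,\mathrm{OPT}_N$ |
| (e) | any $k$, with two nodes per route | $(4/3-\eta)\,\mathrm{OPT}_N$ |

*Proof.* Fix $\lambda>0$ and a set $Y\subset(0,1]$ of $h\ge2$ numbers, with $w=\max Y$. Define positive weights $\mu_y$ by requiring $\sum_{y'\ge y}\mu_{y'}=\lambda/y$ for each $y\in Y$. Put $M(s)=\sum_{y\ge s}\mu_y$, so that $sM(s)\le\lambda$.

A route has one node for each $y\in Y$. For small $\epsilon>0$, we use two designs.

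- *Design A.* Node $y$ costs $0$ with probability $\epsilon\mu_y$, and costs $y$ otherwise. Put $V=\sum_yy$ and $q=\epsilon$.
- *Design B*, used when the two largest elements of $Y$ sum to 1. Node $y$ costs $0$ with probability $\epsilon/\mu_y$, and costs $1-y$ otherwise. Put $V=1$ and $q=\epsilon^{h-1}/\prod_y\mu_y$.

As $\epsilon\to0$, both designs have the following properties:

1. $\Pr(S=V-y)=(\mu_y+o(1))q$ for each $y\in Y$.
2. All other costs below $V$ have total probability $o(q)$.
3. $\Pr(S=V)/q\to\infty$.

In Design A, these follow by counting profiles with one, at least two, and no zero costs, respectively. In Design B, the first two follow by counting profiles with one and no positive costs. Two positive costs already sum to at least 1, with equality for the cheapest pair. That pair has probability of order $q/\epsilon$, which gives the third property.

Properties 1 and 2 imply $\pi_S(V)\le(\lambda+o(1))q$. Also, a node that costs $0$ with probability $\delta$ and $x$ otherwise has virtual costs $0$ and $x/(1-\delta)$. Hence $\mathrm{OPT}_N=(1+O(\epsilon))\mathrm{MIN}$.

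*Buying one route.* Take $n=\lceil1/q\rceil$. By property 3, some route costs $V$ with probability tending to 1. The costs are bounded, so properties 1 and 2 give

$$\mathrm{OPT}_N\to V-\int_0^w\bigl(1-e^{-M(s)}\bigr)ds.\tag{10}$$

Put $Z_i=\min\{w,(V-\Psi_i)^+\}$. Since $\Psi_i\ge S_i\ge0$, property 2 gives $\mathrm{OPT}_R\ge V-E\max_iZ_i-o(1)$. Now

$$\max_iZ_i\le w\Bigl(1-\prod_i(1-Z_i/w)\Bigr),$$

and $EZ_i\le\pi_S(V)$ by (V3). By independence,

$$\liminf\mathrm{OPT}_R\ge V-w\bigl(1-e^{-\lambda/w}\bigr).\tag{11}$$

For (a), use Design A with $\lambda=2/5$ and $Y=\{1/h,2/h,\dots,1\}$, so that $\Delta=1$. As $h\to\infty$, the difference between (11) and (10) tends to

$$e^{-2/5}-\int_0^1e^{-2/(5s)}ds=0.2809\ldots$$

For (b), use Design B with $\lambda=1/2$. Let $Y$ consist of $2/3$ and an increasingly fine grid in $(0,1/3]$ containing $1/3$. The ratio of (11) to (10) tends to

$$\frac{1+2e^{-3/4}}{1+e^{-3/4}+\int_0^1e^{-3/(2s)}ds}=1.258\ldots$$

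*Buying $k$ routes.* Choose $\lambda=\min Y$, so that $\sum_y\mu_y=1$. Take $n=\lceil k/q\rceil$, and let first $k\to\infty$ and then $\epsilon\to0$. By the law of large numbers, $(\mu_y+o(1))k$ routes have cost $V-y$. Since the costs are bounded,

$$\limsup\mathrm{OPT}_N/k\le V-\sum_yy\mu_y=V-\int_0^wM(s)\,ds.\tag{12}$$

Any $k$ of the values $\Psi_i$ sum to at least $kV-\sum_{i=1}^n(V-\Psi_i)^+$. Taking expectations and using (V3) gives

$$\liminf\mathrm{OPT}_R/k\ge V-\lambda.\tag{13}$$

For (c), use Design A with an increasingly fine grid in $[1/e,1]$ containing both endpoints. Then $\Delta=1$ and $\lambda=1/e$, and the integral in (12) tends to $2/e$.

For (d), use Design B. Let $Y$ consist of $5/8$ and such a grid in $[1/4,3/8]$. The ratio of (13) to (12) tends to

$$\frac{3/4}{13/20-\frac14\ln\frac32}=1.367\ldots$$

For (e), use Design B with $Y=\{1/3,2/3\}$. The bounds (13) and (12) are $2/3$ and $1/2$. ∎

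Theorem 4 has two further consequences. The ratio of the excess payments, $(\mathrm{OPT}_R-\mathrm{MIN})/(\mathrm{OPT}_N-\mathrm{MIN})$, is unbounded, so Theorem 3 cannot be strengthened to that measure. Also, every two-point distribution is regular in Myerson's sense on its support. Regularity therefore cannot replace the hypothesis of Theorem 1.

The last row of Table 2 is exact.

**Theorem 5.** *If every route has at most two nodes, each with at most two possible costs, then $\mathrm{OPT}_R\le\frac43\mathrm{OPT}_N$. No smaller factor holds for all families $\mathcal W$.*

*Proof.* The upper bound follows from Lemma 1 and Appendix B. The lower bound is Theorem 4(e). ∎

## 6 Conclusion

Making routes the bidders removes repeated premiums, but it also discards information about individual relays. We bounded the net effect for disjoint routes with independent, finitely supported costs that are independent of the durations. With monotone hazard rates on consecutive integers, route bidding never loses. In general, it loses at most one node's cost range per purchased route, and at most a factor of two. Neither bound depends on the length or the number of the routes.

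The exact constants remain open. Over all families $\mathcal W$, the additive constant lies between $1/e$ and $1$, and the factor lies between $1.36$ and $2$. When one route is bought, our lower bounds are $0.28$ and $1.25$. Bidders that share relays have correlated costs and are not covered by these results.

## Appendix A

The following closure property is classical [16]. We include a proof for integer costs.

**Lemma 5.** *The sum of two independent costs with monotone hazard rates has a monotone hazard rate.*

*Proof.* Let the costs have mass functions $f,g$ and distribution functions $F,G$. For integers $x<y$, put

$$A_F(x,y)=F(x)f(y-1)-F(x-1)f(y).$$

This is clearly nonnegative if $F(x-1)=0$. Otherwise, the hazard rate condition gives

$$\frac{f(y)}{F(y)}\le\frac{f(y-1)}{F(y-1)},\qquad F(x-1)F(y)\le F(x)F(y-1).$$

Multiplying these inequalities shows that $A_F\ge0$. Similarly, $A_G\ge0$.

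Let $H$ be the distribution function of the sum. For $i,j\in\{0,1\}$, we have $H(s-i+j)=\sum_xF(x-i)g(s+j-x)$. By the Cauchy–Binet formula, $H(s)^2-H(s-1)H(s+1)$ equals

$$\sum_{x<y}\bigl[F(x)F(y-1)-F(x-1)F(y)\bigr]\bigl[g(s-x)g(s+1-y)-g(s+1-x)g(s-y)\bigr].$$

The first bracket vanishes at $y=x$. Summation by parts in $y$ therefore turns this expression into

$$\sum_{x<y}A_F(x,y)\,A_G(s+1-y,\,s+1-x)\ge0.$$

Thus $H(s-1)/H(s)$ is nondecreasing on the support of the sum, which consists of consecutive integers. ∎

## Appendix B

**Lemma 6.** *A route with at most two nodes, each with at most two possible costs, satisfies $\frac43\Pi(v)\le\pi_S(\frac43v)$ for all $v$.*

*Proof.* We may assume that $D=\{\Phi\le v\}$ is nonempty. If $D$ has a coordinatewise largest profile, of cost $p$, then $\Pi(v)=(v-p)\Pr(D)$ by (V2). The price $p$ then proves the claim.

Otherwise, $D$ consists of the three profiles in which at least one of the two costs is low. Let $\sigma$ be the sum of the low costs, and let $a\le b$ be the ranges. Let $\alpha$ and $\beta$ be the corresponding odds of a high cost against a low cost.

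Divide all probabilities and expectations by the probability that both costs are low. Then $D$ has mass $q=1+\alpha+\beta$, and $\Pi(v)=qv-C$, where

$$C=q\sigma+(1+\alpha)a+(1+\beta)b.$$

Put $u=4v/3$. The price $\sigma+b$ earns $q(u-\sigma-b)\ge qu-C-\alpha(b-a)$. If $a=b$, this proves the claim.

If $a<b$, offer $\sigma+a$ with probability $\alpha/(1+\alpha)$, and offer $\sigma+a+b$ otherwise. This earns

$$\alpha(u-\sigma-a)+(1+\beta)(u-\sigma-a-b)=qu-C-\beta a.$$

Hence $\pi_S(u)\ge qu-C-m$, where $m=\min\{\beta a,\alpha(b-a)\}$. By the arithmetic–geometric mean inequality,

$$C\ge\beta a+\alpha a+\beta(b-a)\ge\beta a+2\sqrt{\beta a\cdot\alpha(b-a)}\ge3m.$$

Therefore $\pi_S(u)\ge qu-\frac43C=\frac43\Pi(v)$. ∎
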